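# Neural Min-Max Games at Near-Optimal Width: Upper Bounds, Lower Bounds & Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Vlatakis-Gkaragkounis proved that alternating gradient descent–ascent solves hidden strongly convex–concave games between two-layer networks of width $\tilde\Omega(n^3/d)$, for $n$ samples in dimension $d$. They asked whether a linear requirement is possible. We determine the right width up to a logarithmic factor: for networks with $k$ outputs and fixed game constants, it is $nk/(d+k)$. From independent Gaussian weights, width $O(n\log n)$ suffices, and $O(n)$ suffices for incoherent data. From paired Gaussian weights, width $O(\frac{nk}{d}\log nk)$ suffices, however ill-conditioned the game is. Below width $nk/(d+k)$, a Nash equilibrium may fail to exist. The upper bounds allow ReLU, non-separable objectives and several players. For the alternating method they also lower the dependence on the condition number from $\kappa^3$ to $\kappa^{3/2}$. The main tool is a confinement theorem for game dynamics whose radius and tolerance do not involve the largest singular value of the network Jacobian.

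## 1 Introduction

Two neural networks trained against each other play a game that is non-convex for both. In the worst case such games are intractable [3, 10], and gradient dynamics can cycle even in very small examples [30]. A convergence theory must therefore use the structure of the players.

**Hidden convexity.** In many applications the loss is convex–concave in the *outputs* of the networks, and only the parametrization is non-convex [26, 30, 31]. This structure helps gradient methods for as long as the Jacobians of the networks keep full rank.

**The price of full rank.** Patel and Vlatakis-Gkaragkounis [24] showed that width can secure this property. For smooth two-layer networks with Gaussian weights, their main theorem gives linear convergence of alternating gradient descent–ascent (AltGDA) at width $\tilde\Omega(\mu^2n^3/d)$, where $\mu$ is the latent strong convexity modulus. We know of no later improvement. This is far more than regression needs [21, 23, 27], and [24] attributes the difference to the strategic nature of the problem. It leaves open linear overparameterization, non-smooth activations and games with more than two players. We study the following question:

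$$\textit{How wide must the players be for gradient dynamics to reach a Nash equilibrium?}\tag{$\bigstar$}$$

### 1.1 Setting and Main Contribution

Each player $p$ holds data $X_p\in\mathbb R^{d\times n}$ and a two-layer network of width $m_p$, with parameters $\theta_p$ and outputs $f_p(\theta_p)\in\mathbb R^{k\times n}$. The zero-sum problem is

$$\min_{\theta_1}\max_{\theta_2}\ \mathcal L\big(f_1(\theta_1),f_2(\theta_2)\big),$$

where $\mathcal L$ is $L$-smooth and $\mu$-strongly convex–concave. Write $\kappa=L/\mu$. Unlike [24], we do not assume that $\mathcal L$ is separable or that the coupling is bilinear.

**Informal Theorem** (Theorems 3.5 and 3.9). *Assume the data conditions of [24], and fix the constants of the game. With high probability, AltGDA with constant step sizes on both layers converges to an exact Nash equilibrium in each of the following cases.*

- *The weights are independent Gaussians with output-layer variance at most $d/(km)$, and the width is $m\gtrsim n\log n$. Nash gap $\epsilon$ is reached in $\tilde O(\kappa^{3/2}n\log\frac1\epsilon)$ steps. For incoherent data, $m\gtrsim n$ is enough.*
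- *The weights are paired Gaussians with a large output scale, and $m\gtrsim\frac{nk}{d}\log(nk)$. Nash gap $\epsilon$ is reached in $\tilde O(\kappa^{3/2}\frac nd\log\frac1\epsilon)$ steps. This width does not depend on the game.*

*At the same widths, simultaneous gradient play and extragradient solve strongly monotone games with any fixed number of players.*

The first case keeps the architecture, algorithm and type of initialization of [24]. The second changes the initialization and needs only $\tilde O(n)$ *parameters* when $k$ is bounded.

**A converse.** If the minimizer has width below $nk/(d+k)$, then some quadratic game in the class of [24] has no Nash equilibrium (Theorem 3.12). Since $nk/(d+k)\ge\frac12\min\{n,nk/d\}$, this answers $(\bigstar)$ up to one logarithm. For $k\ge d$ and incoherent data, the answer is $\Theta(n)$.

### 1.2 Challenges and Our Approach: Confinement without Path Length

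**Where width is lost.** The argument of [24] reduces the game to a two-sided Polyak–Łojasiewicz (PŁ) condition. It then confines the iterates by bounding the length of their path. Game trajectories spiral, so their length can greatly exceed their displacement. Moreover, the PŁ estimates involve the condition number $\chi$ of the network's kernel, which can be of order $n$. Any power of $\chi$ in the confinement radius becomes a power of $n$ in the width.

**Our approach.** We work with the latent monotonicity directly.

- **Two comparison points.** We prove one inequality for the distance to *every* nearby equilibrium. At the nearest equilibrium it gives convergence, and at a fixed one it bounds the displacement. This scheme comes from the analysis of SGD for minimization by Liu et al. [16]. We extend it to games, and we bound the error terms so that $\chi$ affects only the step size and the rate.
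- **Alternation.** Subtracting a multiple of the game's value from the squared distance makes the extra terms of AltGDA telescope. For bilinear games this is the conserved energy of [1].
- **Non-smooth activations.** We only require each network to be close to a linear map in the Lipschitz sense. Its Jacobian need not be continuous.
- **Non-existence.** The outputs of a narrow network form a non-convex set. Motzkin's theorem on nearest points turns this into a game without an equilibrium.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The adjoint of $T$ is $T^*$, and $\circ$ is the entrywise product.

**The latent game.** There are $N$ players. Player $p$ chooses $z_p\in\mathbb R^{k\times n}$ and has a loss $\ell_p(z)$ that is differentiable in $z_p$. Let $\mathcal G(z)=(\nabla_{z_p}\ell_p(z))_{p\le N}$. The game is *zero-sum* if $N=2$ and $\ell_1=-\ell_2=\mathcal L$.

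**Assumption 2.1** (Hidden strong monotonicity). The map $\mathcal G$ is $L$-Lipschitz, and for some $\mu>0$,
$$\langle\mathcal G(z)-\mathcal G(z'),z-z'\rangle\ge\mu\|z-z'\|^2\qquad\text{for all }z,z'.$$

Then $\mathcal G$ has a unique zero $z^\star$. We put $\kappa=L/\mu$ and fix $B>0$ with $\|z^\star\|\le B\sqrt n$.

**Remark 2.2.** The objectives $I_1(u)+\langle u,Av\rangle-I_3(v)$ of [24] satisfy Assumption 2.1, with $L$ at most the per-sample smoothness plus $\|A\|_{\rm op}$. Their gradient growth condition gives $\|\mathcal G(0)\|=O(\sqrt n)$. Since $\|z^\star\|\le\|\mathcal G(0)\|/\mu$, we may take $B=O(1/\mu)$. The width bound of [24] treats $\|A\|_{\rm op}$ as a constant.

**Networks and data.** Player $p$ has parameters $\theta_p=(W,V)\in\mathbb R^{m_p\times d}\times\mathbb R^{k\times m_p}$ and output $f_p(\theta_p)=V\psi(WX_p)$. Backpropagation uses the linear map
$$J_p(\theta_p)[\dot W,\dot V]=\dot V\psi(WX_p)+V\big(\psi'(WX_p)\circ(\dot WX_p)\big).$$

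**Assumption 2.3** (Activation). The function $\psi$ is $b$-Lipschitz and not affine. By $\psi'$ we mean a fixed Borel function, bounded by $b$, that equals the derivative wherever it exists.

We call $\psi$ *piecewise smooth* if there is a finite set $\mathcal K$ such that $\psi$ has a $b_2$-Lipschitz derivative on each component of $\mathbb R\setminus\mathcal K$. ReLU has $\mathcal K=\{0\}$. GeLU, softplus, tanh and the activations of [24] have $\mathcal K=\emptyset$.

**Assumption 2.4** (Data, as in [24]). We have $n\ge d$. Each data matrix $X$ has unit columns, and its Gram matrix $H=X^\top X$ satisfies, for an integer $r\ge1$ and constants $K_0,\lambda_0>0$,
$$\|H\|_{\rm op}\le K_0\,n/d,\qquad H^{\circ r}\succeq\lambda_0I.$$

The second condition is the Khatri–Rao bound $\sigma_{\min}(X^{*r})^2\ge\lambda_0$. We call the data *incoherent* if also $H^{\circ r}\preceq K_0I$. By Gershgorin's theorem, $\frac12I\preceq H^{\circ r}\preceq\frac32I$ whenever $n\max_{i\ne j}|H_{ij}|^r\le\frac12$. For $n\le d^t$ uniform points on the sphere and $r=2t+1$, this holds with probability tending to one as $d\to\infty$.

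**Constants.** Hidden weights are initialized with a fixed standard deviation $\sigma_1>0$. The positive constants $c,C$ depend only on $\psi,\sigma_1,r,\lambda_0,K_0,N$ and may change from line to line. Throughout, $\delta\in(0,\frac12]$.

**Solution concept.** The *Nash gap* is
$$\mathrm{DG}(\theta)=\sum_p\Big[\ell_p(f(\theta))-\inf_{\theta_p'}\ell_p\big(f(\theta_p',\theta_{-p})\big)\Big].$$
It vanishes exactly at Nash equilibria, and for zero-sum games it is the duality gap of [24]. Each $\ell_p$ is $\mu$-strongly convex in $z_p$, so
$$\mathrm{DG}(\theta)\le\frac{\|\mathcal G(f(\theta))\|^2}{2\mu}\le\frac{\kappa L}{2}\|f(\theta)-z^\star\|^2.\tag{1}$$
We do not assume that the neural game has an equilibrium.

## 3 Our Results

Let $\nabla_p(\theta)=J_p(\theta_p)^*\mathcal G_p(f(\theta))$ be the gradient of player $p$. We consider three dynamics, each with an exponent $a$.

- **AltGDA** (zero-sum games, $a=\frac32$): set $\theta_1^+=\theta_1-\eta_1\nabla_1(\theta_1,\theta_2)$, then $\theta_2^+=\theta_2-\eta_2\nabla_2(\theta_1^+,\theta_2)$.
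- **SimGDA** ($a=2$): set $\theta_p^+=\theta_p-\eta_p\nabla_p(\theta)$ for all $p$.
- **Extragradient** [14] ($a=1$): set $\theta_p'=\theta_p-\eta_p\nabla_p(\theta)$ for all $p$, then $\theta_p^+=\theta_p-\eta_p\nabla_p(\theta')$.

The following definition collects everything we need from the networks.

**Definition 3.1** (Flatness). An initial point $\theta^0$ is *$(\gamma,\chi,D)$-flat with scales $s_p>0$* if $\|f(\theta^0)-z^\star\|\le D$ and each player has a linear map $T_p$ such that:

1. $s_p^2I\preceq T_pT_p^*\preceq\chi s_p^2I$;
2. on the ball $\|\theta_p-\theta_p^0\|\le8D/s_p$, the map $f_p-T_p$ is $\gamma s_p$-Lipschitz and $\|J_p(\theta_p)-T_p\|_{\rm op}\le\gamma s_p$.

**Theorem 3.2** (Confinement and convergence). *Let Assumption 2.1 hold, and let $\theta^0$ be $(\gamma,\chi,D)$-flat with $\gamma\le1/(400\kappa)$. Run one of the three dynamics with*
$$\eta_p=\eta/s_p^2,\qquad0<\eta\le\frac1{8\chi\mu\kappa^a}.$$
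*Then $\|\theta_p^t-\theta_p^0\|\le5D/s_p$ for all $t$, and $\theta^t$ converges to a Nash equilibrium with output $z^\star$. Moreover,*
$$\|f(\theta^t)-z^\star\|^2\le11\chi D^2\Big(1-\frac{\eta\mu}{18}\Big)^t.$$
*With the largest permitted step,*
$$\mathrm{DG}(\theta^t)\le6\kappa L\chi D^2\exp\Big(-\frac{t}{144\chi\kappa^a}\Big).\tag{2}$$

Neither the radius nor the tolerance $\gamma$ depends on $\chi$. Players with equal scales use equal step sizes. The three exponents agree with those proved in [15] for games without networks, where the exponents for SimGDA and extragradient are shown to be tight. The proof is in Appendix B.

### 3.1 Independent Gaussian Initialization

**Initialization Scheme 3.3.** All weights are independent. The entries of $W^0$ are $\mathcal N(0,\sigma_1^2)$ and those of $V^0$ are $\mathcal N(0,\sigma_{2,p}^2)$, where $0\le\sigma_{2,p}\le\tau/\sqrt{m_p}$.

At fixed $\sigma_1$, the scheme of [24] is the case $\tau=O(1/\sqrt d)$. The customary output scale $\tau=1$ is also allowed.

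**Lemma 3.4** (Features at initialization). *Let Assumptions 2.3 and 2.4 hold, and let $\Psi=\psi(W^0X)\in\mathbb R^{m\times n}$.*

1. *With probability at least $1-\exp(-m/2)$, we have $\|\Psi\|^2\le Cmn$.*
2. *If $m\ge Cn\log(n/\delta)$, then $\Psi^\top\Psi\succeq cmI$ with probability at least $1-\delta$.*
3. *For incoherent data, part 2 needs only $m\ge C(n+\log(1/\delta))$.*

**Theorem 3.5** (Linear width). *Let Assumptions 2.1, 2.3 and 2.4 hold, and use Scheme 3.3. Suppose that every player has*
$$m_p\ge Cn\Big(\log\frac n\delta+\frac{\kappa B}{\sqrt d}+\frac{\kappa^2\tau^2k}{d}\Big).\tag{3}$$
*Then with probability at least $1-\delta$, all conclusions of Theorem 3.2 hold with*
$$s_p^2=cm_p,\qquad\chi=Cn,\qquad D=B\sqrt n+C\tau\sqrt{n(k+\log(1/\delta))}.$$
*For incoherent data, $\log(n/\delta)$ in (3) may be replaced by $\log(1/\delta)$.*

**Remark 3.6.** Multiplying all outputs by a fixed gain $\alpha$, as in [8], amounts to replacing $\ell_p(z)$ by $\ell_p(\alpha z)$. This preserves $\kappa$ and divides $B$ by $\alpha$. With $\tau=0$ and $\alpha\ge\kappa B$, condition (3) no longer depends on the game.

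### 3.2 Paired Gaussian Initialization

Below width $n$, the output layer alone cannot reach every output, so the hidden layer must do the work. We use the duplication device of [8, 9, 20].

**Initialization Scheme 3.7.** Let $m_p$ be even. Draw $\tilde W\in\mathbb R^{(m_p/2)\times d}$ with $\mathcal N(0,\sigma_1^2)$ entries and $\tilde V\in\mathbb R^{k\times(m_p/2)}$ with $\mathcal N(0,1)$ entries, all independent. Set
$$W^0=\begin{pmatrix}\tilde W\\ \tilde W\end{pmatrix},\qquad V^0=\sigma_{2,p}\,(\tilde V,\,-\tilde V).$$
The initial output is zero. The two copies are not tied during training.

**Lemma 3.8** (Hidden-layer Jacobian). *Let Assumptions 2.3 and 2.4 hold, and put $T[\dot W,\dot V]=V^0(\psi'(W^0X)\circ(\dot WX))$. If $m\ge C\frac{nk}{d}\log\frac{nk}{\delta}$, then with probability at least $1-\delta$,*
$$\|V^0\|_{\rm op}\le3\sigma_2\sqrt m,\qquad c\,\sigma_2^2m\,I\preceq TT^*\preceq C\,\sigma_2^2m\,\frac nd\,I.$$

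**Theorem 3.9** (Near-minimal parameter count). *Let Assumptions 2.1, 2.3 and 2.4 hold with $\psi$ piecewise smooth, and use Scheme 3.7. Suppose that every player has*
$$m_p\ge C\,\frac{nk}{d}\log\frac{nk}{\delta},\qquad\sigma_{2,p}\ge C\sqrt n\,(1+B)\Big(\kappa+\frac{|\mathcal K|\,n\sqrt{m_p}}{\delta}\Big).\tag{4}$$
*Then with probability at least $1-\delta$, all conclusions of Theorem 3.2 hold with*
$$s_p^2=c\,\sigma_{2,p}^2m_p,\qquad\chi=Cn/d,\qquad D=B\sqrt n.$$

The large scale $\sigma_{2,p}$ does not appear in the rate (2). The same width also handles unregularized bilinear games.

**Corollary 3.10** (Hidden bilinear games). *In Theorem 3.9, weaken Assumption 2.1 as follows: $\mathcal G$ is monotone and $L$-Lipschitz, $\mathcal G(z^\star)=0$, and $\|\mathcal G(z)\|\ge\mu\|z-z^\star\|$ for all $z$. Replace $\kappa$ by $8\chi\kappa^2$ in (4). Then with probability at least $1-\delta$, extragradient with $\eta=1/(8\chi L)$ converges to a Nash equilibrium, and*
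$$\|f(\theta^t)-z^\star\|^2\le11\chi D^2\big(1-\eta^2\mu^2/18\big)^t.$$

This covers $\mathcal L(u,v)=\langle u-u^\star,A(v-v^\star)\rangle$ for every invertible linear map $A$. The results of Sections 3.1 and 3.2 are proved in Appendix C.

**Remark 3.11.** The logarithm in (4) cannot be dropped in general. Take ReLU, $X=I_n$ and $k=1$, so that $nk/d=1$. If $m\le\log_2n$, then with probability at least $1-\exp(-1)$ some column of $W^0$ is entirely negative. That column never receives a gradient, so the corresponding output stays at zero.

### 3.3 A Matching Lower Bound

**Theorem 3.12** (No equilibrium below the threshold). *Let Assumptions 2.3 and 2.4 hold, with $1\le m_1<nk/(d+k)$ and $m_2\ge n$. There is $Y\in\mathbb R^{k\times n}$ with $\|Y\|=1$ such that the neural game with*
$$\mathcal L(u,v)=\tfrac12\|u-Y\|^2+\langle u,v\rangle-\tfrac12\|v+Y\|^2\tag{5}$$
*has no Nash equilibrium. If $\psi$ is piecewise polynomial with finitely many pieces, $Y$ can be chosen so that $\inf_\theta\mathrm{DG}(\theta)>0$.*

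The game (5) has square losses, a bilinear coupling, $\kappa=\sqrt2$ and $z^\star=(Y,0)$. Hence no choice of algorithm or initialization gives a guarantee with a width threshold below $nk/(d+k)$. The proof is in Appendix D.

## 4 Conclusion & Future Directions

Up to a logarithm, gradient dynamics solve hidden strongly monotone games at the width needed to guarantee that an equilibrium exists. The table compares the results for fixed game constants.

| | [24] | Theorem 3.5 | Theorem 3.9 |
|---|---|---|---|
| Width | $\tilde O(n^3/d)$ | $O(n\log n)$; $O(n)$ if incoherent | $O(\frac{nk}d\log nk)$ |
| Gaussian weights | independent, $\tau^2\lesssim1/d$ | independent, $\tau^2\lesssim d/k$ | paired, large scale |
| Activation | smooth | Lipschitz | piecewise smooth |
| Latent game | separable, zero-sum | strongly monotone | strongly monotone |
| Power of $\kappa$ in the AltGDA rate | $3$ | $3/2$ | $3/2$ |

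Three limitations remain.

- For independent weights and $k\ll d$, a factor of about $d/k$ separates Theorem 3.5 from the lower bound. We close this gap only by pairing.
- As in [24], the iterates stay near their initialization, so the results say nothing about feature learning.
- Theorem 3.2 applies to any architecture, but we verify flatness only for two layers, with exact gradients and unconstrained outputs.

## A Further Discussion of Prior Work

### A.1 Hidden Structure and the PŁ Regime

Hidden games were developed in [30, 31], and preconditioned dynamics for them in [26]. Under a two-sided PŁ condition, two-timescale AltGDA has complexity cubic in the PŁ condition number [32]. Other algorithms improve on this [7, 25], and [6] treats several players. These works assume the regularity of the parametrization or the PŁ condition, and do not derive it from width. The PŁ conditions alone do not force gradient descent–ascent to converge [19], which is one reason to retain the latent monotonicity.

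### A.2 Overparameterization: From Minimization to Games

For regression, linear width [21] and near-minimal parameter counts [5, 9, 17] are known under suitable initializations. Our estimates at initialization adapt tools from that literature. The combination of Hermite expansions with matrix Chernoff bounds follows [23], and the removal of the logarithm uses the small-ball method of [13]. Enlarging the output scale to make a network nearly linear is due to [8].

For least squares, comparing a map with its linearization in order to decrease the distance to a solution goes back to [12]. The closest precursor of Theorem 3.2 is [16]. It concerns minimization, and its sufficient condition on the curvature of the map involves the smoothness of the composite loss, hence the largest singular value of the Jacobian.

For games, [2] analyzes a wide generator against a linear discriminator, and [33] works in the mean-field limit.

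## B Proofs about the Dynamics

**Normalization.** Put $w_p=s_p(\theta_p-\theta_p^0)$ and regard $f$ as a function of $w$. Let $T$ and $J(w)$ be block diagonal, with blocks $T_p/s_p$ and $J_p/s_p$. In these coordinates all players use the step $\eta$, and $w^0=0$.

Let $\mathcal B=\{\|w\|\le8D\}$ and $\nu=\sqrt{2\chi}\ge\sqrt\chi+\gamma$. Then $TT^*\succeq I$. On $\mathcal B$, the map $f-T$ is $\gamma$-Lipschitz and $\|J-T\|_{\rm op}\le\gamma$. It follows that $f$ is $\nu$-Lipschitz on $\mathcal B$, that $\|J\|_{\rm op}\le\nu$ there, and that
$$\|f(x)-f(y)-J(w)(x-y)\|\le2\gamma\|x-y\|\qquad(w,x,y\in\mathcal B).\tag{6}$$
The step-size condition reads
$$h:=\eta L\nu^2\le\tfrac14\kappa^{1-a}\le\tfrac14.$$
Define the compact set $S=\{w\in\mathcal B:f(w)=z^\star\}$, and put
$$e(w)=\|f(w)-z^\star\|,\qquad\rho(w)=\operatorname{dist}(w,S).$$

> The first lemma produces equilibria and bounds the distance to them by the latent error. The iteration in its proof is that of Graves [11].

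**Lemma B.1.** *There is $\bar w\in S$ with $\|\bar w\|\le2D$. On $\Omega=\{\|w-\bar w\|\le3D\}$, we have $\rho(w)\le2e(w)$.*

*Proof.* Suppose that $\|w\|+2e(w)\le8D$. Let $T^\dagger=T^*(TT^*)^{-1}$, which has norm at most $1$. Set $x_0=w$ and $x_{j+1}=x_j-T^\dagger(f(x_j)-z^\star)$. Then $\|x_{j+1}-x_j\|\le e(x_j)$, and
$$f(x_{j+1})-z^\star=(f-T)(x_{j+1})-(f-T)(x_j).$$
By induction, $\|x_j-w\|\le e(w)\sum_{i<j}\gamma^i\le2e(w)$, so $x_j\in\mathcal B$, and $e(x_j)\le\gamma^je(w)$. The limit of the $x_j$ is a point of $S$ within $2e(w)$ of $w$.

Taking $w=0$ gives $\bar w$. Now let $w\in\Omega$, so that $\|w\|\le5D$. If $2e(w)\le3D$, the construction applies to $w$. Otherwise $\rho(w)\le\|w-\bar w\|\le3D<2e(w)$. ∎

Put $q(w)=-\eta\,[\mathcal L(f(w))-\mathcal L(z^\star)]$ for AltGDA, and $q=0$ for the other two dynamics. Since $\nabla\mathcal L(z^\star)=0$ and $e\le\nu\rho$,
$$|q(w)|\le\tfrac12\eta L\,e(w)^2\le\tfrac18\rho(w)^2\qquad(w\in\mathcal B).\tag{7}$$

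> The next lemma is the central estimate. Its error term is proportional to the latent error, and it does not contain $\nu$.

**Lemma B.2.** *Let $w\in\Omega$, let $e=e(w)$, and let $w^+$ be the next iterate. Then $w^+\in\mathcal B$ and $\|w^+-w\|\le2\eta\nu Le$. For every $w^\star\in S$,*
$$\|w^+-w^\star\|^2+q(w^+)\le\|w-w^\star\|^2+q(w)-\frac{\eta\mu}{2}e^2+10\eta L\gamma\,e\,\|w-w^\star\|.\tag{8}$$

*Proof.* Write $z=f(w)$ and $z^+=f(w^+)$. We have $\|\mathcal G(z)\|\le Le$ and $e\le\nu\|w-w^\star\|$.

Consider any move from $w$ by $-\eta J(x)^*g$, where $x\in\mathcal B$ and $\|g\|\le2Le$. Its length is at most $2\eta\nu Le\le\frac12\|w-w^\star\|$. Taking $w^\star=\bar w$ shows that it ends in $\mathcal B$. It therefore changes the output by at most $\eta\nu^2\|g\|\le2he$. Every full or intermediate step below is such a move.

*SimGDA and AltGDA.* In both cases $w^+=w-\eta J(w)^*g$. For SimGDA, $g=\mathcal G(z)$. For AltGDA, write $z=(u,v)$; then
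$$g=(g_1,g_2)=\big(\nabla_u\mathcal L(u,v),\,-\nabla_v\mathcal L(u^+,v)\big).$$
The first half-step gives $\|u^+-u\|\le he$, so $\|g\|\le Le+Lhe\le2Le$.

Apply (6) to the pairs $(w^+,w^\star)$ and $(w,w^\star)$, and use $\|w^+-w^\star\|\le\frac32\|w-w^\star\|$. This gives
$$\begin{aligned}\|w^+-w^\star\|^2-\|w-w^\star\|^2&=-\eta\big\langle g,\;J(w)(w^+-w^\star)+J(w)(w-w^\star)\big\rangle\\&\le-\eta\langle g,z^++z-2z^\star\rangle+10\eta L\gamma\,e\,\|w-w^\star\|.\end{aligned}\tag{9}$$

For SimGDA we have $h\le1/(4\kappa)$. Hence $\langle g,z^++z-2z^\star\rangle\ge2\mu e^2-2hLe^2\ge\mu e^2$, and (8) follows.

For AltGDA, write $u^++u-2u^\star=2(u-u^\star)+(u^+-u)$. Use strong convexity of $\mathcal L(\cdot,v)$ on the first part and smoothness on the second:
$$\langle g_1,u^++u-2u^\star\rangle\ge\mathcal L(u,v)+\mathcal L(u^+,v)-2\mathcal L(u^\star,v)+\mu\|u-u^\star\|^2-\tfrac L2\|u^+-u\|^2.$$
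The same argument for $-\mathcal L(u^+,\cdot)$ gives
$$\langle g_2,v^++v-2v^\star\rangle\ge-\mathcal L(u^+,v)-\mathcal L(u^+,v^+)+2\mathcal L(u^+,v^\star)+\mu\|v-v^\star\|^2-\tfrac L2\|v^+-v\|^2.$$
Add these, and use $\mathcal L(u^+,v^\star)\ge\mathcal L(z^\star)\ge\mathcal L(u^\star,v)$ and $\|z^+-z\|\le2he$. We obtain
$$\langle g,z^++z-2z^\star\rangle\ge\mathcal L(z)-\mathcal L(z^+)+(\mu-2Lh^2)e^2.$$
Here $h^2\le1/(16\kappa)$, so $\mu-2Lh^2\ge\mu/2$. Substituting in (9) gives (8).

*Extragradient.* Let $w'=w-\eta J(w)^*\mathcal G(z)$, $z'=f(w')$ and $g=\mathcal G(z')$, so that $w^+=w-\eta J(w')^*g$. Then $\|z'-z\|\le e/4$, $\|g\|\le2Le$ and $\|w'-w^\star\|\le\frac54\|w-w^\star\|$. Expanding the squares gives
$$\|w^+-w^\star\|^2-\|w-w^\star\|^2=-2\eta\langle g,J(w')(w'-w^\star)\rangle+\|w^+-w'\|^2-\|w'-w\|^2.$$
Furthermore,
$$\|w^+-w'\|\le\eta\|J(w)^*(g-\mathcal G(z))\|+\eta\|(J(w')-J(w))^*g\|\le h\|w'-w\|+4\eta\gamma Le.$$
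Together with (6) and $2h^2\le\frac18$, this yields
$$\begin{aligned}\|w^+-w^\star\|^2-\|w-w^\star\|^2\le{}&-2\eta\langle g,z'-z^\star\rangle-\tfrac78\|w'-w\|^2\\&+32\eta^2\gamma^2L^2e^2+10\eta L\gamma\,e\,\|w-w^\star\|.\end{aligned}\tag{10}$$
Strong monotonicity gives $2\langle g,z'-z^\star\rangle\ge2\mu(3e/4)^2\ge\mu e^2$. Since $\eta L\le\frac14$, we also have $32\eta^2\gamma^2L^2\le8\eta\gamma^2L\le\eta\mu/2$. This proves (8). ∎

> We now use (8) twice: at the nearest equilibrium for convergence, and at $\bar w$ for confinement.

**Proof of Theorem 3.2.** Put $e_j=e(w^j)$ and $P_j=\rho(w^j)^2+q(w^j)$. We show by induction that all iterates lie in $\Omega$. This holds for $w^0=0$. Suppose that $w^0,\dots,w^t\in\Omega$, so that $w^{t+1}\in\mathcal B$.

For $j\le t$, apply (8) with $w^\star$ a nearest point of $S$ to $w^j$. Lemma B.1, the bound $L\gamma\le\mu/400$ and (7) give
$$0\le P_{j+1}\le P_j-\frac{\eta\mu}{4}e_j^2,\qquad P_j\le\frac92e_j^2.\tag{11}$$
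Consequently,
$$\frac{\eta\mu}4e_j^2\le2\sqrt{P_j}\,\big(\sqrt{P_j}-\sqrt{P_{j+1}}\big)\le\sqrt{18}\,e_j\big(\sqrt{P_j}-\sqrt{P_{j+1}}\big).$$
Dividing by $e_j$ when it is non-zero and summing, we get
$$\eta\mu\sum_{j\le t}e_j\le4\sqrt{18P_0}\le36D.\tag{12}$$

Next sum (8) over $j\le t$ with $w^\star=\bar w$. By (7) and (12),
$$\frac78\|w^{t+1}-\bar w\|^2\le\frac98(2D)^2+\frac{3D}{40}\cdot36D=7.2D^2<\frac78(3D)^2.$$
Thus $w^{t+1}\in\Omega$, which completes the induction. In particular $\|w^t\|\le5D$ for all $t$.

By (11), $P_{t+1}\le(1-\eta\mu/18)P_t$. Therefore
$$e_t^2\le2\chi\cdot\tfrac87P_t\le11\chi D^2(1-\eta\mu/18)^t.$$
By (12) and Lemma B.2 the step lengths are summable, so $w^t$ converges to a point of $S$. Inequality (1) shows that the limit is a Nash equilibrium, and it gives (2). ∎

## C Proofs for Neural-Parameter Games

We use five standard facts.

- **(F1) Gaussian concentration** [29]. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\Lambda t$ with probability at most $\exp(-t^2/2)$. A standard Gaussian $k\times m$ matrix has operator norm at most $\sqrt k+2\sqrt m$, except with probability $\exp(-m/2)$.
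- **(F2) Matrix Chernoff** [28]. Let $0\preceq M_j\preceq\Lambda I$ be independent $\Delta\times\Delta$ matrices with $\sum_j\mathbb EM_j\succeq\beta I$. Then $\sum_jM_j\succeq\frac\beta2I$, except with probability $\Delta\exp(-\beta/(8\Lambda))$.
- **(F3) Hermite polynomials** [22]. Let $h_j$ be the orthonormal Hermite polynomials and $g$ a standard Gaussian vector. For unit vectors $x,x'$, we have $\mathbb E\,h_i(g^\top x)h_j(g^\top x')=\mathbf 1_{i=j}\langle x,x'\rangle^j$. Every polynomial $Q(g)$ of degree at most $j$ satisfies $\|Q\|_{L^4}\le3^{j/2}\|Q\|_{L^2}$.
- **(F4) Schur product theorem.** If $\alpha I\preceq M\preceq\beta I$ and $M'\succeq0$ has unit diagonal, then $\alpha I\preceq M\circ M'\preceq\beta I$.
- **(F5) VC inequality** [29]. Draw $m$ independent samples from a law on $\mathbb R^n$. With probability at least $1-\delta$, the empirical measure of every closed half-space is within $C_0\sqrt{(n+\log(1/\delta))/m}$ of its probability, where $C_0$ is absolute.

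We drop the player index where possible. Let $\omega\sim\mathcal N(0,\sigma_1^2I_d)$, and put $\xi=\psi(X^\top\omega)$ and $\xi'=\psi'(X^\top\omega)$.

> Both layers have non-degenerate population kernels, because a non-affine Lipschitz function has Hermite coefficients of arbitrarily high degree.

**Lemma C.1.** *There is $\lambda>0$, depending only on $\psi,\sigma_1,r,\lambda_0$, such that $\mathbb E\,\xi\xi^\top\succeq\lambda I$ and $\mathbb E\,\xi'\xi'^\top\succeq\lambda I$.*

*Proof.* Expand $\psi(\sigma_1\cdot)=\sum_jc_jh_j$. By (F4), $H^{\circ j}\succeq\lambda_0I$ for every $j\ge r$. By (F3),
$$\mathbb E\,\xi\xi^\top=\sum_jc_j^2H^{\circ j}\succeq\lambda_0\Big(\sum_{j\ge r}c_j^2\Big)I.$$
The last sum is positive, since otherwise $\psi$ would be a Lipschitz polynomial and hence affine. The same computation applies to $\psi'$. If this bounded function were almost everywhere a polynomial, it would be almost everywhere constant, and $\psi$ would again be affine. ∎

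### C.1 Independent Initialization

**Proof of Lemma 3.4.** *Part 1.* We have $\mathbb E\|\Psi\|^2\le Cmn$, and $\|\Psi\|$ is a $b\sqrt n$-Lipschitz function of $W^0$. Apply (F1) with $t=\sqrt m$.

*Part 2.* The rows $\xi_j$ of $\Psi$ are independent copies of $\xi$, and $\mathbb E\|\xi\|^4\le Cn^2$. The map $\omega\mapsto\|\xi\|$ is $b\sqrt{K_0n/d}$-Lipschitz. By (F1), for each $t>0$ there is a constant $C_t$ with $\mathbb P(\|\xi\|^2>C_tn)\le\exp(-t^2d/2)$.

The matrix $H^{\circ r}$ is invertible and has rank at most $d^r$, so $n\le d^r$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\xi\|^2\,\mathbf 1\{\|\xi\|^2>C_tn\}\big]\le Cd^r\exp(-t^2d/4)\le\lambda/2$$
for all $d\ge1$, once $t$ is a large constant. The matrices $\xi_j\xi_j^\top\mathbf 1\{\|\xi_j\|^2\le C_tn\}$ therefore have mean at least $\frac\lambda2I$ and norm at most $C_tn$. By (F2), $\Psi^\top\Psi\succeq\frac{\lambda m}4I$ except with probability $n\exp(-cm/n)$.

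*Part 3.* Let $j_0$ be the least $j\ge r$ with $c_j\ne0$, in the notation of Lemma C.1. For a unit vector $y$, let $\varphi=\langle y,\xi\rangle$, and let $Q$ be its Hermite truncation to degree at most $j_0$. By (F3), (F4) and incoherence,
$$\|Q\|_{L^2}^2\ge c_{j_0}^2\lambda_0,\qquad\|\varphi-Q\|_{L^2}^2\le K_0\sum_{j>j_0}c_j^2.$$
Hence $\|\varphi\|_{L^2}\le C_1\|Q\|_{L^2}$ for a constant $C_1$.

Let $\pi=\mathbb P(|\varphi|\ge\frac12\|Q\|_{L^2})$. Splitting along this event and using Hölder's inequality,
$$\|Q\|_{L^2}^2=\mathbb E[\varphi Q]\le\tfrac12\|Q\|_{L^2}^2+\|\varphi\|_{L^2}\|Q\|_{L^4}\,\pi^{1/4}.$$
By (F3), $\pi\ge\pi_0:=(2C_13^{j_0/2})^{-4}$. Thus, with $t_0=\frac12|c_{j_0}|\sqrt{\lambda_0}$, every unit $y$ satisfies $\mathbb P(|\langle y,\xi\rangle|\ge t_0)\ge\pi_0$.

This event is a disjoint union of two half-spaces. If $m\ge C(n+\log(1/\delta))$, then (F5) shows that, with probability at least $1-\delta$, every unit $y$ has at least $\pi_0m/2$ rows with $|\langle y,\xi_j\rangle|\ge t_0$. Hence $\Psi^\top\Psi\succeq\frac12\pi_0t_0^2m\,I$. ∎

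> We compare the network with its output layer. The remainder is a product of two small factors, so no derivative of $\psi$ has to be stable.

**Proof of Theorem 3.5.** Conditionally on $W^0$, the variable $\|V^0\Psi\|$ has mean at most $\sigma_2\sqrt k\,\|\Psi\|$. It is $\sigma_2\|\Psi\|$-Lipschitz in the standardized entries of $V^0$. By Lemma 3.4, (F1) and a union bound, with probability at least $1-\delta$ every player satisfies
$$cmI\preceq\Psi^\top\Psi\preceq CmnI,\qquad\|V^0\|_{\rm op}\le\tau\big(2+\sqrt{k/m}\big),\qquad\|V^0\Psi\|\le C\tau\sqrt{n\big(k+\log\tfrac1\delta\big)}.$$
In particular $\|f(\theta^0)-z^\star\|\le D$.

Take $T[\dot W,\dot V]=\dot V\Psi$. Then $TT^*Z=Z\Psi^\top\Psi$, so part 1 of Definition 3.1 holds with $s^2=cm$ and $\chi=Cn$.

Let $R=8D/s$. On the ball of radius $R$ we have $\|\psi(WX)-\Psi\|\le b\|X\|_{\rm op}R$ and $\|V\|_{\rm op}\le\|V^0\|_{\rm op}+R$. For two points $\theta=(W,V)$ and $\hat\theta=(\hat W,\hat V)$ of this ball,
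$$(f-T)(\theta)-(f-T)(\hat\theta)=(V-\hat V)\big(\psi(WX)-\Psi\big)+\hat V\big(\psi(WX)-\psi(\hat WX)\big),$$
$$(J(\theta)-T)[\dot W,\dot V]=\dot V\big(\psi(WX)-\Psi\big)+V\big(\psi'(WX)\circ(\dot WX)\big).$$
So part 2 holds with $\gamma=b\|X\|_{\rm op}(\|V^0\|_{\rm op}+2R)/s$. Substituting the bounds above,
$$\kappa\gamma\le C\sqrt{\frac nm\cdot\frac{\kappa^2\tau^2}{d}}+C\,\frac nm\Big(\frac{\kappa B}{\sqrt d}+\frac{\kappa\tau\sqrt{k+\log(1/\delta)}}{\sqrt d}\Big).$$
The last fraction is at most $\kappa^2\tau^2k/d+1+\log(1/\delta)$. Thus (3), in either form, gives $\kappa\gamma\le1/400$ when its constant is large enough. Theorem 3.2 applies. ∎

### C.2 Paired Initialization

> One neuron contributes a matrix of norm about $nk/d$ to the hidden-layer kernel, against $n$ for the output-layer kernel. This accounts for the smaller width.

**Proof of Lemma 3.8.** Since $m/2\ge k$, (F1) gives $\|V^0\|_{\rm op}=\sqrt2\,\sigma_2\|\tilde V\|_{\rm op}\le3\sigma_2\sqrt m$, except with probability $\exp(-m/4)$. The upper bound on $TT^*$ then follows from $\|T\|_{\rm op}\le b\|X\|_{\rm op}\|V^0\|_{\rm op}$.

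Let $\omega_j$ be the rows of $\tilde W$ and $\zeta_j$ the columns of $\tilde V$. For $Z\in\mathbb R^{k\times n}$,
$$\|T^*Z\|^2=2\sigma_2^2\sum_{j\le m/2}\langle Z,M_jZ\rangle,\qquad\langle Z,M_jZ\rangle:=\big\|X\operatorname{diag}(\psi'(X^\top\omega_j))\,Z^\top\zeta_j\big\|^2.$$
The self-adjoint operators $M_j$ are independent, and $0\preceq M_j\preceq b^2K_0\frac nd\|\zeta_j\|^2I$. By Lemma C.1 and (F4),
$$\mathbb E_{\omega_j}\langle Z,M_jZ\rangle=\zeta_j^\top Z\,\big(H\circ\mathbb E\,\xi'\xi'^\top\big)\,Z^\top\zeta_j\ge\lambda\|Z^\top\zeta_j\|^2.$$
Rotation invariance and $\mathbb E\|\zeta_j\|^4=k(k+2)$ give
$$\mathbb E\big[\zeta_j\zeta_j^\top\mathbf 1\{\|\zeta_j\|^2\le6k\}\big]\succeq\Big(1-\frac{k+2}{6k}\Big)I\succeq\tfrac12I.$$
So $M_j\mathbf 1\{\|\zeta_j\|^2\le6k\}$ has mean at least $\frac\lambda2I$ and norm at most $Cnk/d$. By (F2), $TT^*\succeq\frac\lambda4\sigma_2^2m\,I$ except with probability $nk\exp(-cmd/(nk))$. ∎

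**Proof of Theorem 3.9.** Since $f(\theta^0)=0$, we may take $D=B\sqrt n$. Apply Lemma 3.8, and apply part 1 of Lemma 3.4 to $\tilde W$. With probability at least $1-\delta/2$, every player satisfies the conclusion of Lemma 3.8 and $\|\psi(W^0X)\|\le C\sqrt{mn}$. This gives part 1 of Definition 3.1 with $s^2=c\sigma_2^2m$ and $\chi=Cn/d$.

Let $R=8D/s\le CB\sqrt n/(\sigma_2\sqrt m)$. Each entry of $\tilde WX$ is $\mathcal N(0,\sigma_1^2)$. The probability that some entry lies within $R$ of $\mathcal K$ is thus at most $Cmn|\mathcal K|R$, and (4) makes this at most $\delta/(2N)$. Exclude this event for every player.

On the ball of radius $R$, each entry of $WX$ moves by at most $R$ and so never meets $\mathcal K$. Hence $f$ is continuously differentiable there, with derivative $J$. Also, each entry of $\psi'(WX)-\psi'(W^0X)$ has size at most $b_2R$. We have
$$\begin{aligned}(J(\theta)-T)[\dot W,\dot V]={}&\dot V\psi(WX)+(V-V^0)\big(\psi'(WX)\circ(\dot WX)\big)\\&+V^0\big((\psi'(WX)-\psi'(W^0X))\circ(\dot WX)\big).\end{aligned}$$
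Using $\sigma_2\ge1$ and $\|X\|_{\rm op}^2\le Cm$, we obtain
$$\frac{\|J(\theta)-T\|_{\rm op}}{s}\le\frac{C\sqrt{mn}+(2b+3b_2\sigma_2\sqrt m)\|X\|_{\rm op}R}{s}\le\frac{C\sqrt n\,(1+B)}{\sigma_2}.\tag{13}$$
By (4), this is at most $1/(400\kappa)$. The ball is convex, so the Lipschitz constant of $(f-T)/s$ obeys the same bound. Theorem 3.2 applies. ∎

**Proof of Corollary 3.10.** Put $\mu'=\eta\mu^2$, so that $L/\mu'=8\chi\kappa^2$. By (13), the initial point is flat with $\gamma\le\mu'/(400L)$.

Lemma B.1 and inequality (10) did not use strong monotonicity. In (10), monotonicity gives $\langle g,z'-z^\star\rangle\ge0$. Since $TT^*\succeq I$,
$$\|w'-w\|\ge\eta(1-\gamma)\|\mathcal G(z)\|\ge\eta(1-\gamma)\mu e.$$
As $\gamma\le\gamma\kappa\le1/400$, we have $\frac78(1-\gamma)^2\mu^2-32\gamma^2L^2\ge\frac12\mu^2$. So (8) holds with $\mu'$ in place of $\mu$.

In the proof of Theorem 3.2, confinement and convergence use $\mu$ only through (8) and the bound $L\gamma\le\mu/400$. They therefore hold with $\mu'$. The limit has output $z^\star$, and it is a Nash equilibrium because each $\ell_p$ is convex in $z_p$. ∎

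## D Proof of the Lower Bound

We use Motzkin's theorem [18]: *if every point of a Euclidean space has exactly one nearest point in a set $U$, then $U$ is convex.*

> At an equilibrium of (5), the minimizer's output must remain a nearest point after the residual is doubled. This forces it to be the unique nearest point to $Y$.

**Proof of Theorem 3.12.** By Lemma C.1, the vectors $\psi(X_p^\top\omega)$ span $\mathbb R^n$ as $\omega$ varies. Since $m_2\ge n$, the maximizer can produce every matrix in $\mathbb R^{k\times n}$.

Let $U$ be the set of outputs of the minimizer. It is closed under scalar multiplication. It contains every matrix $\zeta\,\psi(X_1^\top\omega)^\top$ with $\zeta\in\mathbb R^k$, so it spans $\mathbb R^{k\times n}$. It is also the image of a locally Lipschitz map on a space of dimension $m_1(d+k)<nk$, so it has Lebesgue measure zero. A spanning convex set that contains $0$ has interior points. Therefore $U$ is not convex.

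By Motzkin's theorem, some $Y$ does not have exactly one nearest point in $U$. Since $0\in U$, we have $Y\ne0$, and we may rescale so that $\|Y\|=1$.

Up to an additive constant, (5) equals
$$\tfrac12\|u-Y+v\|^2-\|v\|^2.$$
Suppose that a Nash equilibrium has outputs $(\bar u,\bar v)$. Optimality of the maximizer gives $\bar v=\bar u-Y$. Optimality of the minimizer says that $\bar u$ is a nearest point of $U$ to $Y'=Y-\bar v=2Y-\bar u$. Now $Y$ is the midpoint of $\bar u$ and $Y'$, so every $u\in U$ satisfies
$$\|u-Y\|^2=\tfrac12\|u-Y'\|^2+\tfrac12\|u-\bar u\|^2-\tfrac14\|\bar u-Y'\|^2\ge\|\bar u-Y\|^2+\tfrac12\|u-\bar u\|^2.$$
Thus $\bar u$ is the unique nearest point to $Y$, a contradiction.

Finally, let $\psi$ be piecewise polynomial. Then $U$ is semialgebraic of dimension less than $nk$, and so is its closure $\overline U$ [4, §2.8]. Hence $\overline U$ has measure zero, and we choose $Y$ by applying the argument above to $\overline U$. In terms of outputs, the Nash gap is
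$$\|u-Y\|^2+\|v\|^2-\tfrac12\operatorname{dist}(Y-v,\overline U)^2.$$
This function is continuous on $\overline U\times\mathbb R^{k\times n}$. It is coercive, because $\operatorname{dist}(Y-v,\overline U)\le1+\|v\|$. It is non-negative, and by the previous paragraph it has no zero. Its minimum is therefore positive. ∎
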